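# The strong converse exponent of classical identification via quantum channels at rates above $\log d_A$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every finite-dimensional quantum channel we prove a one-parameter family of single-letter converse bounds on classical identification. The member of order two is at least as strong as Singh's Gaussian mean width bound, and the large orders recover his later bound by the entanglement-assisted capacity $C_E$. At every rate $R$ with $\log d_A\le R<\log\operatorname{rank}\mathcal N$, the family gives the exact strong converse exponent. Here $d_A$ is the input dimension and the rank is that of the channel as a linear map. For channels with $C_E\ge\log d_A$, including all degradable channels, this covers every rate in $[C_E,\log\operatorname{rank}\mathcal N)$. At fixed errors our bound can be far below $C_E$: for the $d$-dimensional Werner–Holevo channel it is $O(\log d/d)$, whereas $C_E>1$. We also reduce the regularized, fully optimized Gaussian width bound to a single-letter formula.

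## 1 Introduction

Let $\mathcal N:\mathcal L(A)\to\mathcal L(B)$ be a finite-dimensional quantum channel. An identification (ID) code [3] with $N$ messages and errors $\lambda_1,\lambda_2$ has its outputs in
$$I_n(\mathcal N)=\mathcal N^{\otimes n}(\mathcal D(A^{\otimes n})),$$
at mutual trace distance at least $\zeta=1-\lambda_1-\lambda_2$. We call $\zeta$ the *gap*. A strong converse says that the gap vanishes once the rate $\frac1n\log\log N$ exceeds a threshold. To find how fast it vanishes, one must cover $I_n(\mathcal N)$ at exponentially small scales.

Singh [1] covered $I_n(\mathcal N)$ using Sudakov's inequality and obtained
$$\log N\le O(n)\,\zeta^{-2}\mu(\mathcal N)^n,\qquad \mu(\mathcal N)=\inf_\sigma\|Q_{\mathcal N,\sigma}\|_\infty .\tag{1.1}$$
Here $Q_{\mathcal N,\sigma}=\sum_a\mathcal N^*(\sigma^{-1/4}H_a\sigma^{-1/4})^2$, where $\sigma$ is a full-rank state and $\{H_a\}$ is an orthonormal basis of Hermitian operators. In [2] he proved that $C_E(\mathcal N)$ is also a strong converse bound. For low-noise channels that threshold is achievable [5].

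We replace the power $2$ in (1.1) by an arbitrary $p>0$. A linear map $\mathcal M$ between matrix spaces has three *flattenings*: its matrix $F_0(\mathcal M)$ as a linear map, its Choi matrix $F_1(\mathcal M)$, and the partial transpose $F_2(\mathcal M)$ of the Choi matrix. Write $\|\mathcal M\|_{\phi,q}$ for the Schatten $q$-(quasi)norm of $F_\phi(\mathcal M)$. An *order* is a pair $(\phi,p)$ of one of two kinds, each with associated numbers $q$ and $r$:
$$\phi=0,\quad 0<p\le2,\quad q=p,\quad r=2;\qquad\qquad \phi\in\{1,2\},\quad p\ge2,\quad q=\tfrac p{p-1},\quad r=p .$$
Take input states $\rho=(\rho_1,\rho_2)$ and a *weight* $w=(\theta,\sigma_1,\sigma_2)$, where $\theta\in[0,1]$ and $\sigma_1,\sigma_2$ are full-rank output states. With the convention $\rho_1^0=\mathbb 1$, put
$$\mathcal N_{\rho,w}(X)=\sigma_1^{-\theta/r}\,\mathcal N\big(\rho_1^{1/2-1/r}X\rho_2^{1/2}\big)\,\sigma_2^{-(1-\theta)/r},\qquad \gamma_{\phi,p}=\sup_\rho\inf_w\ p\log\|\mathcal N_{\rho,w}\|_{\phi,q}.\tag{1.2}$$
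Finally, set
$$\Gamma_p(\mathcal N)=\begin{cases}\gamma_{0,p},&0<p\le2,\\ \min\{\gamma_{1,p},\gamma_{2,p}\},&p\ge2.\end{cases}$$
The two definitions agree at $p=2$.

**Theorem 1.1.** *For every channel $\mathcal N$ and every $p>0$, each ID code of length $n$ and gap $\zeta>0$ satisfies*
$$\log N\le\operatorname{poly}(n)\,\zeta^{-p}\log(2/\zeta)\,2^{n\Gamma_p(\mathcal N)},\tag{1.3}$$
*where the polynomial depends only on $\mathcal N$ and $p$. In particular, for fixed $\lambda_1+\lambda_2<1$, the largest code size obeys*
$$\limsup_{n\to\infty}\tfrac1n\log\log N_{(n,\lambda_1,\lambda_2)}(\mathcal N)\le\inf_{p>0}\Gamma_p(\mathcal N)\le\min\{C_E(\mathcal N),\log\mu(\mathcal N)\}.\tag{1.4}$$

Our main result is a matching construction. Let $\zeta_n(R)$ be the supremum of the gaps of length-$n$ codes with $\log N\ge2^{nR}$, or zero if there are none. Define
$$E(R)=\sup_{p>0}\frac{R-\Gamma_p(\mathcal N)}p .$$

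**Theorem 1.2.** *For every channel and every $R>0$, $\liminf_n-\frac1n\log\zeta_n(R)\ge E(R)$. If $\log d_A\le R<\log\operatorname{rank}\mathcal N$, then*
$$\lim_{n\to\infty}-\tfrac1n\log\zeta_n(R)=E(R).\tag{1.5}$$
*Equation (1.5) also holds at any $0<R<\log\operatorname{rank}\mathcal N$ for which the supremum defining $E(R)$ is attained at some $p<2$.*

Above $\log\operatorname{rank}\mathcal N$, a volume estimate makes the gap doubly exponentially small. Classical and classical–quantum channels have rank at most $d_A$, so the main range of Theorem 1.2 is specific to quantum inputs.

If $C_E\ge\log d_A$, the theorem applies from $C_E$ onwards. This condition holds whenever the maximally mixed input has nonnegative coherent information, and hence for all degradable channels. Examples are the erasure and amplitude damping channels with noise at most $1/2$, and the qubit depolarizing channel with noise at most $1/4$.

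Other converse bounds for quantum inputs appear in [6, 7]. For classical inputs, exponential estimates come from resolvability and soft covering [8, 9, 10]. The strong converse exponent of entanglement-assisted *transmission* is known [11, 12].

Several ingredients of our proofs are borrowed. Combining Sudakov's inequality with matrix Gaussian series is the method of [1]. Transposition was used in [2] when the transposed map is again a channel, and norms of transposed maps that are not completely positive go back to [13]. Splitting singular values at a threshold is standard for entropy numbers [14]. The reduction to irreducible blocks follows the Schur–Weyl method of types [15]. Random inputs of a chosen rank are familiar from [4, 5].

### 1.1 Outline

- Section 2 fixes notation and states the tools.
- Section 3 proves Theorems 1.1 and 1.2.
- Section 4 evaluates the bounds for specific channels.
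- Section 5 treats the fully optimized Gaussian bound of [1] and lists what remains open.
- The appendix contains two technical proofs.

## 2 Preliminaries

### 2.1 Basic notation

The symbol $\log$ denotes the base-two logarithm, and $S$ denotes Shannon or von Neumann entropy. Constants $c,C>0$ and the polynomials $\operatorname{poly}(n)$ may depend on the channel and on $p$.

Let $\mathcal L(A_2,A_1)$ be the space of operators from $A_2$ to $A_1$, and write $e_{ij}=|i\rangle\langle j|$. A map $\mathcal M:\mathcal L(A_2,A_1)\to\mathcal L(B_2,B_1)$ is a tensor $\langle k|\mathcal M(e_{ij})|l\rangle$ with four *legs*. The row and column indices of $F_0,F_1,F_2$ are respectively
$$(kl\,|\,ij),\qquad(ik\,|\,jl),\qquad(il\,|\,jk).$$
The three flattenings have the same Hilbert–Schmidt norm $\|\mathcal M\|_2$, and we write $\langle\cdot,\cdot\rangle$ for the corresponding inner product of maps. Each $\|\cdot\|_{\phi,q}$ is multiplicative under tensor products. For $q<1$ we use subadditivity of $\|\cdot\|_q^q$ in place of the triangle inequality.

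Let $M\ne0$ have singular values $s_1\ge s_2\ge\cdots$. Maximizing $js_j^q$ over $j$ gives a threshold $s>0$ such that
$$\#\{j:s_j\ge s\}\cdot s^q\ge\frac{\|M\|_q^q}{1+\ln\operatorname{rank}M}.\tag{2.1}$$

### 2.2 Irreducible blocks

We use the following consequences of Schur–Weyl duality [15].

- The space $(\mathbb C^d)^{\otimes n}$ is an orthogonal sum of $\operatorname{poly}(n)$ irreducible representations of the symmetric group $S_n$.
- The representation with Young diagram $\nu$ has dimension at least $2^{nS(\nu/n)}/\operatorname{poly}(n)$. Denote its multiplicity by $m_\nu$.
- For $L=\operatorname{diag}(\ell)\ge0$, the Haar average $\int(ULU^\dagger)^{\otimes n}dU$ acts on the $\nu$-isotypic component as the scalar $s_\nu(\ell)/m_\nu$. The Schur polynomial satisfies $s_\nu(\ell)\ge\prod_i\ell_i^{\nu_i}$.

Let $G\le S_n$, and let $A_1,A_2\subseteq A^{\otimes n}$ and $B_1,B_2\subseteq B^{\otimes n}$ be $G$-irreducible subspaces. The associated *block* is
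$$\mathcal K(X)=P_{B_1}\,\mathcal N^{\otimes n}(X)\,P_{B_2},\qquad X\in\mathcal L(A_2,A_1).$$
We denote the four dimensions by $a_1,a_2,b_1,b_2$, and put $b=\min\{b_1,b_2\}$. A tensor product of blocks is a block for the product group. Since $\mathcal N$ preserves adjoints, exchanging the labels $1$ and $2$ leaves the singular values of each flattening unchanged.

A map between these spaces is *covariant* if it commutes with conjugation by $G$. Blocks are covariant. The flattenings of a covariant map are intertwiners, so applying a function to the nonzero singular values of one flattening gives another covariant map. By Schur's lemma, every invariant operator on a single leg is a scalar.

### 2.3 Coverings

Let $\mathsf H(\mathcal M,\varepsilon)$ be the logarithm of the least number of trace-norm balls of radius $\varepsilon$, with arbitrary centres, that cover $\{\mathcal M(X):\|X\|_1\le1\}$. Then
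$$\mathsf H(\mathcal M+\mathcal M',\varepsilon+\varepsilon')\le\mathsf H(\mathcal M,\varepsilon)+\mathsf H(\mathcal M',\varepsilon').\tag{2.2}$$
For $d\times d'$ matrices $Z=(Z_k)$, put
$$\operatorname{var}Z=\max\Big\{\Big\|\sum_k Z_kZ_k^\dagger\Big\|_\infty,\ \Big\|\sum_k Z_k^\dagger Z_k\Big\|_\infty\Big\}.$$

**Lemma 2.1** ([16, Theorem 4.1.1]). *For independent standard real or complex Gaussians $g_k$,*
$$\mathbb E\Big\|\sum_k g_kZ_k\Big\|_\infty\le\sqrt{2\operatorname{var}Z\,\ln(d+d')}.$$

The complex case follows from the real one by using the coefficients $Z_k/\sqrt2$ and $iZ_k/\sqrt2$.

**Lemma 2.2.** *The set $\{(\operatorname{Tr}Z_k^\dagger X)_k:\|X\|_1\le1\}$ has a cover by Euclidean balls of radius $\varepsilon$ whose size has logarithm at most $C\varepsilon^{-2}\operatorname{var}Z\,\ln(d+d')$.*

**Proof.** Sudakov's inequality [17, Chapter 7] bounds this logarithm by $C\varepsilon^{-2}$ times the squared Gaussian mean width of the set. By trace duality, the width is $\sqrt2\,\mathbb E\|\sum g_kZ_k\|_\infty$ with complex $g_k$. Apply Lemma 2.1. ∎

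### 2.4 The identification task

An $(n,N,\lambda_1,\lambda_2)$ ID code consists of $N$ input states, with outputs $\omega_i\in I_n(\mathcal N)$, and effects $0\le D_i\le\mathbb 1$. They must satisfy $\operatorname{Tr}\omega_iD_i\ge1-\lambda_1$, and $\operatorname{Tr}\omega_jD_i\le\lambda_2$ for $j\ne i$.

Distinct outputs then obey $\|\omega_i-\omega_j\|_1\ge2\zeta$, so
$$\log N\le\mathsf H(\mathcal N^{\otimes n},\zeta/2).\tag{2.3}$$
This inequality has an approximate reverse, proved in the appendix.

**Lemma 2.3.** *For $0<\varepsilon\le1$ there is an ID code of length $n$ with gap at least $c\varepsilon/n$ and*
$$\log N\ge c\,\frac{\mathsf H(\mathcal N^{\otimes n},\varepsilon)}{\log(2/\varepsilon)}-C\log(2n).$$

## 3 Main results

### 3.1 Block norms and their single-letter limit

Fix an order $(\phi,p)$. For a block $\mathcal K$, define
$$g(\mathcal K)=\Big(b^{1/r}\,a_1^{1/r-1/2}\,a_2^{-1/2}\,\|\mathcal K\|_{\phi,q}\Big)^p .$$
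Let $g_n$ be the supremum of $g(\mathcal K)$ over blocks for $G=S_n$.

**Proposition 3.1.** *We have $g_n\le\operatorname{poly}(n)\,2^{n\gamma_{\phi,p}}$ and $\lim_n\frac1n\log g_n=\gamma_{\phi,p}$.*

**Proof.** *Upper bound.* Put $u_1=1/2-1/r$ and $u_2=1/2$. If $A_i$ has diagram $\nu$, let $\Omega_i$ be the Haar average of Section 2.2 with $\ell=(\nu/n)^{u_i}$. It acts on $A_i$ as a scalar
$$c_i\ge2^{-nu_iS(\nu/n)}/\operatorname{poly}(n)\ge a_i^{-u_i}/\operatorname{poly}(n).$$
Permutation-invariant operators form a space of polynomial dimension. By Carathéodory's theorem, $\Omega_i$ is therefore a convex combination of $\operatorname{poly}(n)$ operators $(\rho_i^{u_i})^{\otimes n}$, where the $\rho_i$ are states.

For $X\in\mathcal L(A_2,A_1)$ we have $\Omega_1X\Omega_2=c_1c_2X$. Thus $c_1c_2\mathcal K$ is a convex combination of $\operatorname{poly}(n)$ maps of the form
$$X\mapsto P_{B_1}(\sigma_1^{\theta/r})^{\otimes n}\;\mathcal N_{\rho,w}^{\otimes n}(X)\;(\sigma_2^{(1-\theta)/r})^{\otimes n}P_{B_2}.$$
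This expression does not depend on $w$, so we may choose $w$ separately in each term.

On the isotypic component containing $B_i$, every eigenvalue of $\sigma_i^{\otimes n}$ has multiplicity at least $b_i$, and so is at most $1/b_i$. Each term therefore has $(\phi,q)$-norm at most $b^{-1/r}\inf_w\|\mathcal N_{\rho,w}\|_{\phi,q}^n$. Summing the terms proves the upper bound.

*Choice of weight.* Fix $\delta>0$ and $\rho$ with $\mathcal N_{\rho,w}\ne0$, a condition independent of $w$. Let $\mathcal T$ be the map obtained by replacing each singular value $s$ of $F_\phi(\mathcal N_{\rho,w})$ with $(s/\|\mathcal N_{\rho,w}\|_{\phi,q})^{q/2}$. Then
$$\tau_1=\sum_{i,j}\mathcal T(e_{ij})\mathcal T(e_{ij})^\dagger,\qquad \tau_2=\sum_{i,j}\mathcal T(e_{ij})^\dagger\mathcal T(e_{ij})\tag{3.1}$$
are states that depend continuously on $w$.

The weights with $\sigma_i\ge(1-2^{-\delta})\mathbb 1/d_B$ form a compact convex set. On this set consider the update
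$$\sigma_i\mapsto2^{-\delta}\tau_i+(1-2^{-\delta})\mathbb 1/d_B,\qquad \theta\mapsto\text{the point of }[0,1]\text{ nearest to }\theta+S(\tau_2)-S(\tau_1).$$
Brouwer's theorem gives a fixed point $w$. It satisfies
$$\sigma_i\ge2^{-\delta}\tau_i,\qquad \theta S(\tau_1)+(1-\theta)S(\tau_2)=\min_iS(\tau_i).\tag{3.2}$$
Operator monotonicity of the logarithm gives $-\operatorname{Tr}\tau_i\log\sigma_i\le S(\tau_i)+\delta$.

*Lower bound.* Decompose the eigenspaces of $\sigma_i^{\otimes n}$ into irreducible subspaces. Let $P_i$ project onto those that have dimension at least $2^{n(S(\tau_i)-\delta)}$ and eigenvalue at least $2^{-n(S(\tau_i)+2\delta)}$.

The subspaces failing the first condition have total dimension at most $\operatorname{poly}(n)2^{n(S(\tau_i)-\delta)}$. By typicality, their weight under $\tau_i^{\otimes n}$ is exponentially small. Hoeffding's inequality gives the same conclusion for those failing the second condition. Lemma A.1 now yields
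$$\|P_1\,\mathcal N_{\rho,w}^{\otimes n}(\cdot)\,P_2\|_{\phi,q}=(1-o(1))\,\|\mathcal N_{\rho,w}\|_{\phi,q}^n .$$

Decompose the eigenspaces of $\rho_i^{\otimes n}$ into irreducible subspaces as well. The map on the left becomes a sum of $\operatorname{poly}(n)$ scalar multiples of blocks. The eigenvalue of $\rho_i^{\otimes n}$ on $A_i$ is at most $1/a_i$. Together with (3.2), this bounds each scalar by $(2^{3n\delta}b)^{1/r}a_1^{1/r-1/2}a_2^{-1/2}$. Since $p\le r$,
$$\liminf_n\tfrac1n\log g_n\ge p\log\|\mathcal N_{\rho,w}\|_{\phi,q}-3\delta.\tag{3.3}$$
Bound the right side below by its infimum over $w$, let $\delta\to0$, and take the supremum over $\rho$. ∎

### 3.2 The converse

**Lemma 3.2.** *Let $\mathcal W$ be a covariant map on the spaces of a block, and let $\phi\in\{1,2\}$. Then:*

1. $\|\mathcal W(X)\|_1\le(a_1a_2)^{-1/2}\,\|\mathcal W\|_{\phi,1}\,\|X\|_1$.
2. $\|\mathcal W\|_{3-\phi,\infty}\le\|\mathcal W\|_{\phi,1}/b$.
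3. *If $a_1\ge a_2$, then* $\mathsf H(\mathcal W,\varepsilon)\le Cn\,b\,\|\mathcal W\|_2^2/(a_2\varepsilon^2)$.

**Proof.** Transposing the output exchanges $F_1$ and $F_2$, and preserves trace norms and irreducibility. We may therefore take $\phi=1$.

A singular value decomposition of $F_1(\mathcal W)$ gives $\mathcal W(X)=\sum_js_jU_jXV_j^\dagger$, with $\|U_j\|_2=\|V_j\|_2=1$. Put $\Sigma=\sum_j s_j$. By Schur's lemma,
$$\sum_j s_jU_j^\dagger U_j=\frac\Sigma{a_1}\mathbb 1,\qquad \sum_j s_jU_jU_j^\dagger=\frac\Sigma{b_1}\mathbb 1,$$
and the same holds for $V_j$ with $a_2,b_2$.

For unit vectors $x,y$, Cauchy–Schwarz gives
$$\|\mathcal W(|x\rangle\langle y|)\|_1\le\sum_j s_j\|U_jx\|\,\|V_jy\|\le\Sigma/\sqrt{a_1a_2}.$$
Convexity then proves (1).

Up to a reordering of indices, $F_2(\mathcal W)=\sum_j s_j(\mathbb 1\otimes\overline{V_j})(U_j^T\otimes\mathbb 1)$. The operator Cauchy–Schwarz inequality bounds its norm by $\Sigma/\sqrt{b_1b_2}$, which proves (2).

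For (3), apply Lemma 2.2 to $Z_{kl}=\mathcal W^*(e_{kl})$. By Schur's lemma, $\operatorname{var}Z=\|\mathcal W\|_2^2/a_2$. Pass to the trace norm using $\|Y\|_1\le\sqrt b\,\|Y\|_2$. ∎

**Theorem 3.3.** *For $p>0$ and $0<\varepsilon\le1$,*
$$\mathsf H(\mathcal N^{\otimes n},\varepsilon)\le\operatorname{poly}(n)\,\varepsilon^{-p}\log(2/\varepsilon)\,2^{n\Gamma_p}.$$

**Proof.** Fix an order $(\phi,p)$. The map $\mathcal N^{\otimes n}$ is a sum of $\operatorname{poly}(n)$ blocks. Exchanging the labels $1$ and $2$ preserves covering numbers. By (2.2) and Proposition 3.1, it suffices to prove
$$\mathsf H(\mathcal K,2\varepsilon)\le Cn\log(2/\varepsilon)\,\varepsilon^{-p}g(\mathcal K)\tag{3.4}$$
for nonzero blocks with $a_1\ge a_2$.

Split $\mathcal K=\mathcal K'+\mathcal K''$, where $\mathcal K'$ carries the singular values of $F_\phi(\mathcal K)$ that exceed a threshold $s$. Both parts are covariant, and $\|\mathcal K''\|_2^2\le s^{2-q}\|\mathcal K\|_{\phi,q}^q$.

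If $\phi=0$, take $s=\varepsilon\sqrt{a_2/b}$. Then $\mathcal K'$ has rank at most $s^{-p}\|\mathcal K\|_{0,p}^p=\varepsilon^{-p}g(\mathcal K)$. It maps the unit ball into a trace-norm ball of radius $\sqrt b\,\|\mathcal K\|_2\le2^{Cn}$. The volumetric covering bound gives
$$\mathsf H(\mathcal K',\varepsilon)\le Cn\log(2/\varepsilon)\,\varepsilon^{-p}g(\mathcal K).$$

If $\phi\ne0$, choose $s$ so that $s^{1-q}\|\mathcal K\|_{\phi,q}^q=\varepsilon\sqrt{a_1a_2}$. Then $\|\mathcal K'\|_{\phi,1}\le\varepsilon\sqrt{a_1a_2}$, so Lemma 3.2(1) gives $\mathsf H(\mathcal K',\varepsilon)=0$. Since $(2-q)/(q-1)=p-2$, we also have
$$\|\mathcal K''\|_2^2\le\|\mathcal K\|_{\phi,q}^p\,(\varepsilon\sqrt{a_1a_2})^{2-p}.$$

In both cases $b\|\mathcal K''\|_2^2/(a_2\varepsilon^2)\le\varepsilon^{-p}g(\mathcal K)$. Lemma 3.2(3) and (2.2) give (3.4). ∎

**Proof of Theorem 1.1.** Equation (2.3) and Theorem 3.3 give (1.3), and with it the first inequality of (1.4).

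At $p=2$, the weight $w=(\frac12,\sigma,\sigma)$ gives $\|\mathcal N_{\rho,w}\|_2^2=\operatorname{Tr}\rho_2Q_{\mathcal N,\sigma}$. Hence $\Gamma_2\le\log\mu(\mathcal N)$.

For $p>2$, take $\theta=1$. Put $\beta=p/(p-2)$, $J=F_1(\mathcal N)\ge0$ and $\varrho=\rho_1^T$. Trace preservation gives $\|J^{1/2}(\rho_2^T\otimes\mathbb 1)^{1/2}\|_2=1$. Hölder's inequality with $1/q=1/(2\beta)+1/2$ then yields
$$p\log\|\mathcal N_{\rho,w}\|_{1,q}\le p\log\big\|(\varrho^{1/(2\beta)}\otimes\sigma_1^{-1/p})J^{1/2}\big\|_{2\beta}=\widetilde D_\beta\big(\varrho^{1/2}J\varrho^{1/2}\,\big\|\,\varrho\otimes\sigma_1\big),$$
where $\widetilde D_\beta$ is the sandwiched Rényi divergence. Taking $\sup_\varrho\inf_{\sigma_1}$ of the right side defines the sandwiched Rényi information $\widetilde I_\beta(\mathcal N)$. It tends to $C_E(\mathcal N)$ as $\beta\downarrow1$ [11]. Let $p\to\infty$. ∎

### 3.3 Frames

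We build codes from a linear structure that is stable under tensor products.

**Definition 3.4.** An *$(n,t,\eta)$-frame*, with $\eta>0$, consists of the following data for some integer $f$:

- an operator $m\in\mathcal L(\mathbb C^f,A^{\otimes n})$ with $\|m\|_2=1$;
- Hilbert–Schmidt orthonormal operators $\xi_1,\dots,\xi_t\in\mathcal L(\mathbb C^f,A^{\otimes n})$;
- operators $Y_1,\dots,Y_t\in\mathcal L(B^{\otimes n})$ with $\operatorname{var}Y\le t$.

We require that all singular values of the $t\times t$ matrix $M_{jk}=\operatorname{Tr}Y_j^\dagger\,\mathcal N^{\otimes n}(\xi_km^\dagger)$ be at least $\eta$.

**Lemma 3.5.** *If an $(n,t,\eta)$-frame exists, then $\mathsf H(\mathcal N^{\otimes n},c\eta/\sqrt n)>t$.*

**Proof.** Let $\Lambda(Z)=(\operatorname{Tr}Y_j^\dagger Z)_j$. For $z\in\mathbb C^t$ we have $\|\sum_k z_k\xi_km^\dagger\|_1\le\|z\|$. The image of the trace-norm unit ball under $\Lambda\circ\mathcal N^{\otimes n}$ therefore contains a Euclidean ball of radius $\eta$.

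By Lemma 2.2, $\Lambda$ maps a trace-norm ball of radius $\varepsilon$ into a union of at most $2^t$ balls of radius $C\sqrt n\,\varepsilon$. If $\mathsf H(\mathcal N^{\otimes n},\varepsilon)\le t$, then $4^t$ such balls cover a ball of radius $\eta$ in $\mathbb R^{2t}$. Comparing volumes gives $\eta\le2C\sqrt n\,\varepsilon$. ∎

Let $\mathcal F\subseteq\mathbb R^2$ be the closure of the set of pairs $(T,D)$ for which some frame has $t\ge2^{nT}$ and $\eta\ge2^{-nD}$. Under tensor products of frames, lengths add while $t$ and $\eta$ multiply. Hence $\mathcal F$ is convex.

A unit vector $m=\xi_1$ together with $Y_1=\mathbb 1$ forms a $(1,1,1)$-frame, so tensor powers can be padded to any length. Lemmas 3.5 and 2.3 therefore give
$$(T,D)\in\mathcal F,\quad 0<R<T\quad\Longrightarrow\quad\limsup_n-\tfrac1n\log\zeta_n(R)\le D.\tag{3.5}$$

Now put $h(p)=\sup_{\mathcal F}(T-pD)$. The radius in Lemma 3.5 is below one, because channels contract the trace norm. Applying that lemma and Theorem 3.3 to tensor powers gives
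$$h(p)\le\Gamma_p\qquad\text{for all }p>0.\tag{3.6}$$

**Proposition 3.6.** *For $0<p\le2$, $h(p)=\Gamma_p$.*

**Proof.** For a nonzero block $\mathcal K$, apply (2.1) to $F_0(\mathcal K)$. Let $t$ be the number of singular values that are at least $s$.

Take for $\xi_j$ the corresponding right singular vectors, and for $Y_j$ the left singular vectors multiplied by $\sqrt b$. Let $m$ be the inclusion of $A_2$ divided by $\sqrt{a_2}$. By Schur's lemma, $\operatorname{var}Y=t$.

This is a frame with $\eta=s\sqrt{b/a_2}$, and $t\eta^p\ge g(\mathcal K)/(Cn)$. Proposition 3.1 gives $h(p)\ge\Gamma_p$, and (3.6) gives the reverse inequality. ∎

For $p>2$ we choose $m$ at random, which requires control of both $F_1$ and $F_2$. A *witness* is a block $\mathcal K$ together with a covariant map $\mathcal W$ on the same spaces, such that $\|\mathcal W\|_2^2\le b$ and $\langle\mathcal W,\mathcal K\rangle\ne0$. Its parameters are
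$$v=|\langle\mathcal W,\mathcal K\rangle|^2/a_2,\qquad x_\phi=a_1\|\mathcal W\|_{\phi,\infty}^2\quad(\phi=1,2).$$
The number $b$ is supermultiplicative under tensor products. A tensor product of witnesses is therefore a witness, and the three parameters multiply.

**Lemma 3.7.** *Suppose a witness of length $n$ satisfies $\max\{a_1,x_1,x_2\}\le t$. Then there is an $(n,k,\eta)$-frame with*
$$k\le2t,\qquad k\eta^2\ge\frac{c\,v}{(n+\log t)^3}.$$

**Proof.** Put $f=\lceil t/a_1\rceil$, so that $a_1f\le2t$. Draw independent standard complex Gaussian vectors $g_1,\dots,g_f\in A_2$. For $i\le a_1$ and $l\le f$, set
$$Y_{il}=\mathcal W(|i\rangle\langle g_l|).$$

Place the $Y_{il}$ side by side in one block row. This row is a matrix Gaussian series in the coordinates of the $g_l$. The two norms in its variance are
$$f\,\Big\|\sum_{i,j}\mathcal W(e_{ij})\mathcal W(e_{ij})^\dagger\Big\|_\infty=\frac{f\|\mathcal W\|_2^2}{b_1}\le f\qquad\text{and}\qquad\|\mathcal W\|_{2,\infty}^2=\frac{x_2}{a_1}\le f .$$
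For the block column of the $Y_{il}$, the two norms are $f\|\mathcal W\|_2^2/b_2\le f$ and $\|\mathcal W\|_{1,\infty}^2\le f$.

The squared norms of this row and column are the two terms of $\operatorname{var}Y$. By Lemma 2.1 and Markov's inequality, with probability greater than $7/8$,
$$\operatorname{var}Y\le Lf,\qquad L=C(n+\log t).$$
By the Paley–Zygmund inequality, $z:=\sum_l\|g_l\|^2\ge a_2f/2$ with probability at least $1/8$. Fix an outcome with both properties.

Put $m=z^{-1/2}\sum_l|g_l\rangle\langle l|$ and $\xi_{il}=|i\rangle\langle l|$, and form $M$ as in Definition 3.4. The form
$$g\mapsto\sum_i\operatorname{Tr}\mathcal W(|i\rangle\langle g|)^\dagger\,\mathcal K(|i\rangle\langle g|)$$
on $A_2$ is invariant. By Schur's lemma it equals $\|g\|^2\langle\mathcal W,\mathcal K\rangle/a_2$. Consequently
$$\|M\|_1^2\ge|\operatorname{Tr}M|^2=zv/a_2\ge fv/2 .$$

By (2.1), some $k\le2t$ satisfies $k\,s_k(M)\ge\|M\|_1/(1+\ln2t)$. Rotate the families $\xi$ and $Y$ unitarily so that $M$ becomes diagonal, and keep the first $k$ members of each. This does not increase $\operatorname{var}Y$.

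Multiplying the retained $Y$'s by $\sqrt{k/(Lf)}$ gives a frame with $k\eta^2=k^2s_k(M)^2/(Lf)$. The claimed bound follows. ∎

Let $\mathcal V$ be the closure of the set of triples
$$(V,X_1,X_2)=\tfrac1n(\log v,\log x_1,\log x_2)$$
arising from witnesses with $x_1x_2\le d_A^{2n}$. Tensor products show that $\mathcal V$ is convex. Scaling $\mathcal W$ down shows that $\mathcal V$ is stable under subtracting $(u,u,u)$ for $u\ge0$.

**Lemma 3.8.** *For $\phi\in\{1,2\}$ and $p\ge2$,*
$$\sup_{\mathcal V}\big[V-(1-\tfrac2p)X_\phi\big]\ge\tfrac2p\,\gamma_{\phi,p}.$$

**Proof.** For a nonzero block $\mathcal K$, apply (2.1) to $F_\phi(\mathcal K)$. Let $k$ be the number of singular values that are at least $s$. Define $\mathcal W$ by replacing these singular values with $\sqrt{b/k}$ and the others with zero. Then
$$\|\mathcal W\|_2^2=b,\qquad v\ge bks^2/a_2,\qquad x_\phi=a_1b/k .$$
Lemma 3.2(2) gives $x_{3-\phi}\le a_1k/b$, so $x_1x_2\le a_1^2\le d_A^{2n}$. Moreover,
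$$v\,x_\phi^{2/p-1}\ge b^{2/p}a_1^{2/p-1}a_2^{-1}(ks^q)^{2/q}\ge g(\mathcal K)^{2/p}/\operatorname{poly}(n).$$
Apply Proposition 3.1. ∎

### 3.4 The exact exponent

**Proof of Theorem 1.2.** The lower bound on the exponent follows from (1.3), since $\log(2/\zeta)=O(\zeta^{-\delta})$ for every $\delta>0$. For the matching upper bound, let $0<R<\log\operatorname{rank}\mathcal N$ and write $E=E(R)$.

*Step 1: a reduction.* Take $m=\mathbb 1/\sqrt{d_A}$. For $\xi_j$ and $Y_j$, take the right and left singular vectors of $\mathcal N$ with nonzero singular value. This frame gives a point $(\log\operatorname{rank}\mathcal N,D_0)\in\mathcal F$. By (3.6), $E\le D_0<\infty$.

We claim that it suffices to prove
$$h(p)\ge R-pE\qquad\text{for all }p>0.\tag{3.7}$$
Suppose that $(R,E)\notin\mathcal F$. Then some functional $\alpha T-\beta D$ is larger at $(R,E)$ than its supremum over $\mathcal F$. The set $\mathcal F$ is stable under decreasing $T$ and increasing $D$, so $\alpha,\beta\ge0$. Since $h(2)<\infty$, we can add a small multiple of $T-2D$ and make both coefficients positive. This contradicts (3.7).

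Thus (3.7) implies $(R,E)\in\mathcal F$. Apply (3.5) to the points on the segment from $(R,E)$ to $(\log\operatorname{rank}\mathcal N,D_0)$, and let them approach $(R,E)$. This proves (1.5).

*Step 2: a witness controlling both flattenings.* Assume $R\ge\log d_A$. By the definition of $E$, we have $\Gamma_p\ge R-pE$ for all $p$. Proposition 3.6 therefore gives (3.7) for $p\le2$.

For $\phi\in\{1,2\}$, Lemma 3.8 with $\kappa=1-2/p$ gives
$$\sup_{\mathcal V}\,[V-\kappa(X_\phi-R)]\ge R-2E\qquad(0\le\kappa<1).$$
The left side is convex in $\kappa$. It is finite at $\kappa=0$, because $v\le b\|\mathcal K\|_2^2\le2^{Cn}$. Hence the inequality also holds at $\kappa=1$.

The minimax theorem, with $\kappa$ in the compact interval $[0,1]$, now yields
$$\sup_{\mathcal V}\,[V-\max\{X_\phi-R,0\}]\ge R-2E .$$
Fix $\delta>0$. After subtracting a suitable $(u,u,u)$, we obtain for each $\phi$ a point $z_\phi\in\mathcal V$ with $X_\phi\le R$ and $V\ge R-2E-\delta$.

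On the segment from $z_1$ to $z_2$ we have $X_1+X_2\le2\log d_A\le2R$. The closed sets $\{X_1\le R\}$ and $\{X_2\le R\}$ therefore cover the segment, and each contains an endpoint. Since the segment is connected, some point of it lies in both. Thus there is a witness with
$$X_1,X_2\le R+\delta,\qquad V\ge R-2E-2\delta .$$

*Step 3: from the witness to (3.7).* Apply Lemma 3.7 to large tensor powers of this witness, with $t=2^{n(R+\delta)}$. The requirement $t\ge a_1$ holds because $R\ge\log d_A$. We obtain $(T,D)\in\mathcal F$ with
$$T\le R+2\delta,\qquad T-2D\ge R-2E-3\delta .$$
For $p\ge2$ it follows that
$$T-pD=\tfrac p2(T-2D)-\big(\tfrac p2-1\big)T\ge R-pE-3p\delta .$$
Letting $\delta\to0$ proves (3.7).

*Step 4: the last assertion.* Suppose instead that the supremum defining $E(R)$ is attained at $p_0<2$. For $u>0$, consider the concave function
$$u\mapsto u\,\big(R-h(1/u)\big)=\inf_{\mathcal F}\,[D+u(R-T)].$$
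By Proposition 3.6, it equals $u(R-\Gamma_{1/u})$ for $u\ge1/2$. It therefore has a local maximum at $u=1/p_0$, with value $E$. By concavity this maximum is global, which is (3.7). ∎

## 4 Examples

**Proposition 4.1.** *Suppose $\mathcal N(U_gXU_g^\dagger)=V_g\mathcal N(X)V_g^\dagger$ for unitary representations $U,V$ of a compact group, with $U$ irreducible. Then $\gamma_{\phi,p}$ equals the infimum in (1.2) at $\rho_1=\rho_2=\mathbb 1/d_A$, taken over weights whose states commute with every $V_g$.*

**Proof.** For such $\rho$ and $w$, the states (3.1) commute with every $V_g$. Brouwer's theorem can therefore be applied within the invariant weights. Equation (3.3) then shows that $\gamma_{\phi,p}$ is at least the stated infimum.

Conversely, fix an invariant $w$. Let $F$ be the $\phi$-flattening of the channel with only the output weights inserted. With $u=1/q-1/2$, polar decomposition gives $F=|F^\dagger|^{qu}\,W\,|F|^{q/2}$ for a partial isometry $W$. The marginals of $|F|^q$ and $|F^\dagger|^q$ on the input legs are scalars.

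Let each $\rho_i$ act on its own leg, transposed where necessary. Then
$$\big\||F|^{q/2}\rho_2^{1/2}\big\|_2^2=\|F\|_q^q/d_A .$$
If $\phi\ne0$ and $u>0$, then $u=1/2-1/p$. The Araki–Lieb–Thirring inequality [18, Chapter IX] states that $\|P^uQ^u\|_{1/u}\le(\operatorname{Tr}PQ)^u$ for $P,Q\ge0$ and $0<u\le1/2$. It gives
$$\big\|\rho_1^u|F^\dagger|^{qu}\big\|_{1/u}\le\big(\|F\|_q^q/d_A\big)^u .$$
In the remaining cases $\rho_1$ does not appear.

Hölder's inequality now gives $\|\mathcal N_{\rho,w}\|_{\phi,q}\le d_A^{1/r-1}\|F\|_q$ for every $\rho$. The right side is the value at maximally mixed inputs. ∎

### 4.1 Unital channels

**Pauli channels.** Let $\pi$ be the vector of Pauli probabilities of a qubit Pauli channel, and let $1,s_1,s_2,s_3$ be its singular values. The normalized Choi matrix has eigenvalues $\pi_j$, and its partial transpose has eigenvalues $\frac12-\pi_j$. Proposition 4.1 gives
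$$\Gamma_p=\begin{cases}\log(1+s_1^p+s_2^p+s_3^p),&p\le2,\\[2pt] 2+p\log\min\big\{\|\pi\|_q,\ \|\tfrac12-\pi\|_q\big\},&p\ge2,\quad q=\frac p{p-1}.\end{cases}$$
The value at $p=2$ is the bound of [1].

For the depolarizing channel with noise $u<1$, we have $s_j=1-u$ and $\pi=(1-\frac{3u}4,\frac u4,\frac u4,\frac u4)$. Theorem 1.2 gives the exact exponent for all $1\le R<2$. When $S(\pi)\le1$, this range includes every rate in $[C_E,2)$.

**The Werner–Holevo channel.** For $d\ge3$, let $\mathcal N_d(X)=(\operatorname{Tr}(X)\mathbb 1-X^T)/(d-1)$. Here
$$C_E=\Gamma_2=\log\frac{2d}{d-1}>1 .$$
Thus $C_E$ and the Gaussian bound both exceed one bit. The transposed map is not completely positive, so it cannot be substituted into the $C_E$ bound as in [2]. (We have not evaluated the image-optimized refinement proposed there.)

**Corollary 4.2.** *For $d\ge3$ and fixed $\lambda_1+\lambda_2<1$,*
$$\limsup_n\tfrac1n\log\log N_{(n,\lambda_1,\lambda_2)}(\mathcal N_d)\le\frac{7\log d}d .$$

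**Proof.** The matrix $F_2(\mathcal N_d)$ has one singular value equal to $1$, and $d^2-1$ singular values equal to $1/(d-1)$. By Proposition 4.1,
$$\gamma_{2,p}=\frac1{q-1}\log\Big[d^{\,q-2}+(1-d^{-2})\Big(\frac d{d-1}\Big)^q\Big].$$
Take $q=1+1/\ln d<2$. The bracket is then at most $\mathrm e/d+(d/(d-1))^2\le1+7/d$. Apply (1.4). ∎

The ID capacity is at least the transmission capacity [3, 4]. Inputs from an orthonormal basis show that the latter is at least $\log\frac d{d-1}$. Corollary 4.2 is therefore sharp up to a factor $O(\log d)$.

### 4.2 Non-unital channels

**Erasure channel.** Consider input dimension $d\ge2$ and erasure probability $u$. The invariant output states are $x\mathbb 1/d\oplus(1-x)$. They commute with all outputs, so Hölder's inequality shows that unequal $\sigma_1,\sigma_2$ give no gain. Proposition 4.1 yields
$$\Gamma_p=\begin{cases}\displaystyle\inf_{0<x<1}\log\Big[(d^2-1)\Big(\frac{(1-u)^2}x\Big)^{p/2}+\Big(\frac{(1-u)^2}x+\frac{u^2}{1-x}\Big)^{p/2}\Big],&p\le2,\\[10pt] p\log\big(u+(1-u)d^{2/p}\big),&p\ge2.\end{cases}$$
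The transposed branch equals $p\log(u+(1-u)d)$ and is never smaller. For $u\le1/2$, Theorem 1.2 gives the exponent at every rate in $[2(1-u)\log d,\,2\log d)$.

**Amplitude damping channel.** At damping probability $1/2$, take $\theta=0$ and $\sigma_2=\operatorname{diag}(\frac58,\frac38)$. At $p=2$ one finds $\|\mathcal N_{\rho,w}\|_2^2=12/5$ for every $\rho$. Hence $2^{\Gamma_2}\le2.4$, whereas $\mu=(1+1/\sqrt3)^2>2.48$ by [1]. So (1.3) can improve on (1.1) even at $p=2$.

## 5 Discussion

### 5.1 The fully optimized Euclidean bound

For a positive definite map $W$ on Hermitian output operators, define
$$K(W)=\sup_{Y\ne0}\frac{\|Y\|_1}{\sqrt{\operatorname{Tr}YW(Y)}},\qquad Q_{\mathcal N,W}=\sum_a\mathcal N^*(W^{1/2}H_a)^2,\qquad \mu_*(\mathcal N)=\inf_WK(W)^2\|Q_{\mathcal N,W}\|_\infty .$$
The proof of [1, Theorem 5.2] shows that every ID code satisfies
$$\log N\le Cn\,\zeta^{-2}\mu_*(\mathcal N^{\otimes n}).\tag{5.1}$$
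That paper leaves the resulting bound in regularized form.

**Corollary 5.1.** *For every non-constant channel, $\lim_n\frac1n\log\mu_*(\mathcal N^{\otimes n})=\Gamma_2(\mathcal N)$.*

**Proof.** By (3.5) and (5.1), the lower limit is at least $T-2D$ for every $(T,D)\in\mathcal F$ with $T>0$. These points suffice to compute $h(2)$, since we may mix with $(\log\operatorname{rank}\mathcal N,D_0)$. Proposition 3.6 gives the lower bound.

For the upper bound, decompose $B^{\otimes n}$ into irreducible subspaces and put
$$W(Y)=\sum_{B_1,B_2}b\,P_{B_1}YP_{B_2}.$$
Cauchy–Schwarz gives $K(W)\le\operatorname{poly}(n)$. The operator $Q=Q_{\mathcal N^{\otimes n},W}$ is permutation invariant, so its top eigenspace contains an irreducible subspace $A_2$. Let $A_1$ run over an irreducible decomposition of $A^{\otimes n}$. At order $(0,2)$,
$$\|Q\|_\infty=\frac{\operatorname{Tr}P_{A_2}Q}{a_2}=\sum_{A_1,B_1,B_2}g(\mathcal K)\le\operatorname{poly}(n)\,2^{n\Gamma_2},$$
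by Proposition 3.1. ∎

### 5.2 What remains open

Below $\log d_A$, we prove that $E(R)$ is exact only when the optimal order is less than two. In Lemma 3.7 the random operator $m$ needs at least one column, and this forces $t\ge a_1$. Our results therefore do not determine the identification capacity of a general noisy channel.

Each $\Gamma_p$ is an optimization in fixed dimension. We have not shown that it has a semidefinite representation like the one found for $\mu$ in [1].

## Appendix A. Technical lemmas

**Lemma A.1.** *Let $\mathcal M=\mathcal N_{\rho,w}\ne0$, and let $\mathcal T,\tau_1,\tau_2$ be as in (3.1). Suppose that projections $P_1,P_2$ on $B^{\otimes n}$ satisfy $\operatorname{Tr}(\mathbb 1-P_i)\tau_i^{\otimes n}\le2^{-\alpha n}$ for some $\alpha>0$ and all large $n$. Then*
$$\|P_1\mathcal M^{\otimes n}(\cdot)P_2\|_{\phi,q}=(1-o(1))\,\|\mathcal M\|_{\phi,q}^n .$$

**Proof.** Normalize so that $\|\mathcal M\|_{\phi,q}=1$, and put $u=1/q-1/2\ge0$. The $q$-th powers of the singular values of $F_\phi(\mathcal M)$ form a probability distribution. Let $S_0$ be its entropy.

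Let $\mathcal M'$ retain the singular values $s$ of $F_\phi(\mathcal M^{\otimes n})$ with $|\log s^q+nS_0|\le n^{2/3}$. Chebyshev's inequality gives $\|\mathcal M^{\otimes n}-\mathcal M'\|_{\phi,q}\to0$. Also, $F_\phi(\mathcal M')$ has rank at most $k=2^{nS_0+n^{2/3}}$.

Each $P_i$ acts on a flattening from one side. The matrix $F_\phi(\mathcal M')$ is obtained from $F_\phi(\mathcal T^{\otimes n})$ by multiplying, on the other side, by an operator of norm at most $2^{-u(nS_0-n^{2/3})}$. By (3.1),
$$\|\mathcal M'-P_1\mathcal M'(\cdot)P_2\|_2\le2\cdot2^{-u(nS_0-n^{2/3})}\,2^{-\alpha n/2}.$$

The $\phi$-flattening of this difference has rank at most $2k$. Its Schatten $q$-norm is thus at most $(2k)^u$ times its Hilbert–Schmidt norm, and tends to zero. Projections do not increase Schatten quasinorms, so
$$\|\mathcal M^{\otimes n}-P_1\mathcal M^{\otimes n}(\cdot)P_2\|_{\phi,q}\to0.\qquad∎$$

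**Proof of Lemma 2.3.** Put $\kappa=1/\log(2d_B^n)$, and let $\|\cdot\|$ be the Schatten $(1+\kappa)$-norm on $\mathcal L(B^{\otimes n})$. Then $\|Y\|\le\|Y\|_1\le2\|Y\|$. The inequality of Ball, Carlen and Lieb [19] states that, for $0<\kappa\le1$,
$$\Big\|\frac{x+y}2\Big\|^2+\kappa\Big\|\frac{x-y}2\Big\|^2\le\frac{\|x\|^2+\|y\|^2}2.\tag{A.1}$$

Let $M_j$ be the covering number of $I_n(\mathcal N)$ at radius $2^{-j}$ in this norm, with centres in the set. Then $M_{-1}=1$. Put $J=\lceil\log(16/\varepsilon)\rceil$.

Every $X$ with $\|X\|_1\le1$ can be written as $\sum_{k=0}^3i^kc_k\rho_k$, with states $\rho_k$ and $c_k\in[0,1]$. Discretizing the $c_k$ gives
$$\mathsf H(\mathcal N^{\otimes n},\varepsilon)\le4\log(9M_J/\varepsilon).\tag{A.2}$$

Some $0\le j\le J$ satisfies $M_j/M_{j-1}\ge M_J^{1/(J+1)}$. Put $\Delta=2^{-j}\ge\varepsilon/32$. Maximal packings are coverings, so some ball of radius $2\Delta$ contains at least $M_J^{1/(J+1)}$ outputs at mutual distance greater than $\Delta$. Call its centre $z$.

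Keep at least a fraction $1/\lceil64/\kappa\rceil$ of these outputs, chosen so that their distances to $z$ lie in one interval $[\ell-\kappa\Delta/32,\ell]$ with $\ell\le2\Delta$. For distinct retained outputs $\omega,\omega'$, put $x=\omega-z$ and $y=\omega'-z$. By (A.1),
$$\tfrac12\|x+y\|\le\ell-\kappa\Delta/16 .$$

Choose a Hermitian $Z_\omega$ of dual norm one with $\operatorname{Tr}Z_\omega x=\|x\|$. Then $\|Z_\omega\|_\infty\le1$, and
$$\operatorname{Tr}Z_\omega(\omega-\omega')\ge2\|x\|-\|x+y\|\ge\kappa\Delta/16 .$$

The operator $D_\omega=\frac12\mathbb 1+\frac14\big(Z_\omega-\operatorname{Tr}(Z_\omega\omega)\mathbb 1\big)$ is an effect. It accepts $\omega$ with probability $\frac12$, and every other retained output with probability at most $\frac12-\kappa\Delta/64$. The gap is therefore at least $c\varepsilon/n$, and (A.2) gives the stated code size. ∎
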